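# Two Retries, Two Critics: Regret Analysis of Retry-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when ReMax explores efficiently in Markov decision processes (MDPs). At each state, ReMax selects the action distribution with the highest expected best value over $M$ virtual tries, averaged over $m$ critics. It adds no bonus and randomizes afresh at every step, and its known regret guarantees cover only bandits. For $m\ge2$ optimal-value critics drawn from the posterior and any real $M>1$, we prove that ReMax has a polynomial regret bound **if and only if $m=M=2$**. In that case its Bayesian regret over $T$ episodes has leading term $\tilde O(H^2\sqrt{SAT})$ for every prior, and Gaussian critics give a frequentist $\sqrt T$ bound. Both bounds rest on an exact identity: the disagreement between two critics equals the expected difference of their Bellman residuals along the ReMax trajectory. Every other choice of $(m,M)$ can need superpolynomially many episodes. The exact posterior, which is asymptotically optimal for $M=2$ in Gaussian bandits with distinct means, can need exponentially many for every $M$. Finally, two-retry ReMax is the only monotone, symmetric, scale-free way of combining two critics' advantages that explores efficiently.

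## 1 Introduction

An agent in an MDP may have to take a long sequence of unrewarding actions before it learns anything. Doing so reliably is called *deep exploration* (Osband et al., 2019). The standard methods follow a single value function greedily for a whole episode. That function is either optimistic (Azar et al., 2017) or randomly drawn, as in posterior sampling (PSRL; Strens, 2000; Osband et al., 2013) and randomized value iteration (Russo, 2019). Randomizing independently at each step is the standard example of what goes wrong: even Thompson sampling needs exponential time on a chain if it is resampled at every step (Russo et al., 2018).

ReMax proposes that exploration can come from an objective alone. It scores a policy by the best of $M$ attempts under uncertainty about values (Koyamada et al., 2022), much like pass@$k$ and max@$k$ training of language models (Tang et al., 2025; Walder and Karkhanis, 2025). Nishimori et al. (2026) apply this score state by state to a distribution over $Q$-functions. They ask whether it can replace exploration bonuses, and they leave explicit uncertainty models and $Q$-learning critics to future work. Nishimori and Parmas (2026) likewise leave deep exploration open.

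The closest theory is that of Tong et al. (2026), who analyze Gaussian bandits. They derive an expected-improvement balance condition, obtain sublinear regret for every integer $M\ge2$, and show that $M=2$ attains the Lai–Robbins constant when the means are distinct. These results do not indicate what happens in an MDP, where ReMax makes exactly the independent per-step choices that usually defeat exploration.

We answer this question for every retry budget and ensemble size. With two critics and two retries, expected-improvement balance makes both critics give up the same amount of value at every state. Their disagreement is then carried forward without loss until the agent reaches data that can settle it. Any other setting lets the disagreement leak away first.

**Contributions**

1. For any MDP and any two critics, we bound the shortfall of two-retry ReMax by the Bellman residuals on its own trajectory (Theorem 1).
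2. We prove Bayesian and frequentist $\sqrt T$ regret bounds (Theorem 2). To our knowledge, they are the first for state-wise ReMax in MDPs.
3. We prove superpolynomial lower bounds for all other $(m,M)$ and for a general class of voting rules (Theorem 3). We also show that on-policy critics fail for every $m\ge2$ (Proposition 2).

## 2 The ReMax Reinforcement Learning Algorithm

### 2.1 Episodic Setting

An MDP has $S$ states, $A$ actions, horizon $H$, and initial state $s_1$. A triple $x=(h,s,a)$ produces a reward in $[0,1]$ with mean $r(x)$ and a next state with law $P(\cdot\mid x)$. We write $Pf(x)=\sum_{s'}P(s'\mid x)f(s')$ and $x_h=(h,s_h,a_h)$. Let $V^\pi$ be the expected return of a Markov policy $\pi$, and let $V^\star$ be the optimal return. An agent that uses $\pi_t$ in episode $t$ has regret
$$\mathrm{Reg}(T)=\sum_{t=1}^T(V^\star-V^{\pi_t}).$$

In Bayesian statements, the MDP is drawn from a known prior and expectations include this draw. An algorithm **explores deeply** if there are constants $C$, $k$ and $\rho<1$ such that $\mathbb E[\mathrm{Reg}(T)]\le C(SAH)^kT^\rho$ for all $S,A,H,T$ and all priors.

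A *critic* is any real function $Q$ on triples. Its value, gap and Bellman residual are
$$V_h(s)=\max_aQ(h,s,a),\qquad \Delta(x)=V_h(s)-Q(x),\qquad \delta(x)=Q(x)-r(x)-PV_{h+1}(x),$$
with $V_{H+1}=0$. We abbreviate $V_1(s_1)$ to $V_1$. For every Markov policy, telescoping gives
$$V_1-V^\pi=\mathbb E^\pi\sum_{h=1}^H\big[\delta(x_h)+\Delta(x_h)\big].\tag{1}$$

### 2.2 Objective and Sampling Rule

For $q\in\mathbb R^A$ and an action distribution $p$, let $F$ be the distribution function of $q_a$ when $a\sim p$. Let $v_M(p;q)$ be the mean of the distribution function $F^M$. For integer $M$, this is the expected maximum over $M$ independent tries. For real $M>1$, it is the extension used by Nishimori et al. (2026). Given critics $Q^1,\dots,Q^m$, the ReMax policy satisfies
$$\pi(\cdot\mid h,s)\in\arg\max_p\ \frac1m\sum_{i=1}^m v_M\big(p;Q^i(h,s,\cdot)\big)\qquad\text{for all }(h,s).\tag{2}$$

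The algorithm $\mathrm{ReMax}(m,M)$ draws $m$ MDPs independently from the posterior before each episode. It takes their optimal $Q$-functions as critics and follows (2), with fresh randomness for each action.

When $m=\infty$, the average in (2) is the exact posterior expectation. For $H=1$ this is the rule of Tong et al. (2026). When $m=1$, retries have no effect and the algorithm is PSRL.

### 2.3 Gap Balance

With two critics, expected-improvement balance has a stronger consequence than it does in general.

**Proposition 1 (Gap balance).** *Let $q^1,q^2\in\mathbb R^A$ and $d=q^1-q^2$. Let $p$ maximize $v_2(p;q^1)+v_2(p;q^2)$, and let $a,a'\sim p$ be independent. Then*
$$\max_b q^1_b-\mathbb E\,q^1_a\;=\;\max_b q^2_b-\mathbb E\,q^2_a\;=\;\tfrac12\,\mathbb E|d_a-d_{a'}|.\tag{3}$$
*One maximizer is the law of $\arg\max_b\{Uq^1_b+(1-U)q^2_b\}$, where $U$ is uniform on $[0,1]$.*

Appendix A contains the proof. By the last statement, $\mathrm{ReMax}(2,2)$ needs no inner optimization loop.

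**Discussion 1 (Relation to the mean value theorem).** It is elementary that $\max q^1-\max q^2$ equals $\mathbb E\,d_a$ under *some* action distribution. Proposition 1 shows that the retry objective selects such a distribution. It also shows that the value given up is controlled by the fluctuation of $d_a$. The analysis needs both facts.

### 2.4 Two Actions and a River

Suppose there are two actions, and let $g_i$ be critic $i$'s advantage of the first over the second. Put $G_\pm=\sum_i(\pm g_i)_+$. If $p$ is the probability of the first action, then (2) minimizes $G_+(1-p)^M+G_-p^M$. For $g\ne0$, this gives
$$p=\frac{G_+^{\kappa}}{G_+^{\kappa}+G_-^{\kappa}},\qquad \kappa=\frac1{M-1}.\tag{4}$$

Consider a variant of RiverSwim (Strehl and Littman, 2008) in which the agent is at height $y$. Going *up* costs $\beta$ and adds $\beta$ to the height. Going *down* is free and subtracts $\alpha$. The episode ends if $y\le0$, and otherwise a prize equal to the final height may be paid.

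A critic that believes in the prize prefers up by $\alpha$ when $y\ge\alpha$. A skeptical critic prefers down by $\beta$. With one believer and $m-1$ skeptics, the odds of going up are
$$\Big(\frac{\alpha}{(m-1)\beta}\Big)^{1/(M-1)}.$$
The height has zero drift when these odds equal $\alpha/\beta$, which holds for all $\alpha,\beta$ exactly when $m=M=2$. In every other case, some step sizes make the agent drift downstream, and it almost never learns whether the prize exists.

## 3 Regret Analysis

### 3.1 Main Results

For a greedy policy, the gap term in (1) vanishes, so any shortfall appears as a Bellman residual on the agent's own trajectory. ReMax is greedy for neither critic, but it keeps this property up to a factor of order $\sqrt H$.

**Theorem 1 (Conservation of disagreement).** *Take any MDP and any two critics, and let $\pi$ satisfy (2) with $m=M=2$. Put $Z=\sum_h(\delta^1-\delta^2)(x_h)$, and suppose $|Z|\le R$. Then*
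$$V^1_1-V^2_1=\mathbb E^\pi Z.\tag{5}$$
*Moreover, for $i=1,2$ and every $\varepsilon>0$,*
$$\mathbb E^\pi\sum_h\Delta^i(x_h)\le 2\sqrt{H\log(1+R/\varepsilon)}\,\big(\mathbb E^\pi|Z|+\varepsilon\big).\tag{6}$$

The factor $\sqrt H$ in (6) is necessary (Appendix B). The proof uses neither the range of the rewards nor the finiteness of the state space.

Posterior samples satisfy $\mathbb E V^1_1=\mathbb EV^\star$. Hence, on any state space and for any prior, (1) and (6) give
$$\mathbb E[\mathrm{Reg}(T)]\le\Big(1+2\sqrt{H\log(1+2H^2T)}\Big)\Big(1+\mathbb E\sum_{t,h}\big(|\delta_t^1|+|\delta_t^2|\big)(x_{t,h})\Big).$$
The sum on the right is the quantity that confidence-set analyses of PSRL control.

For explicit rates, let $N_t(x)$ count visits to $x$ before episode $t$. Let $\hat r_t,\hat P_t$ be the empirical model, with zero reward and uniform transitions at unvisited triples. Set
$$\iota=\log(10S^2AHT^2),\qquad w_t(x)=\min\{1,\iota/N_t(x)\},$$
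with $w_t(x)=1$ when $N_t(x)=0$.

**Theorem 2 (Finite-time regret bounds).** *There is a universal constant $C$ for which the following hold.*

*(a) For every prior, $\mathrm{ReMax}(2,2)$ satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le C\big(H^2\sqrt{SAT}\,\iota^{3/2}+H^{9/2}S^2A\,\iota^{5/2}\big).$$

*(b) Suppose instead that the two critics are the optimal $Q$-functions of $(\hat r_t+\zeta^i,\hat P_t)$, with independent $\zeta^i(x)\sim\mathcal N(0,H^3S\,w_t(x))$ drawn in each episode. Then on every fixed MDP, the policy (2) with $M=2$ satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le C\big(H^3S\sqrt{AT}\,\iota^{2}+H^{5}S^{5/2}A\,\iota^{3}\big).$$

The minimax rate is $\sqrt{H^3SAT}$ up to logarithms (Azar et al., 2017; Domingues et al., 2021), and Goo and Hong (2026) show that PSRL attains it for arbitrary priors. The leading term in (a) therefore has the optimal dependence on $S$, $A$ and $T$, and it loses $\sqrt H$. The critics in (b) are those of Russo (2019), up to the noise scale.

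The lower bound applies beyond retry objectives. A **voting rule** is a map $f:\mathbb R^m\to[0,1]$ that is nondecreasing in each coordinate, invariant under permutations and positive scalings, and satisfies $f(-g)=1-f(g)$. In a two-action MDP, it replaces (2) by playing the first action with probability $f(g)$. Examples include (4) with $f(0)=1/2$, majority vote, acting greedily on the ensemble mean, and following a randomly chosen critic at each step.

**Theorem 3 (Lower bounds).**

*(a) Let $2\le m<\infty$, and let $f$ be a voting rule applied to $m$ posterior critics. Suppose that*
$$f(g)=\frac{g_{\max}}{g_{\max}-g_{\min}}\tag{7}$$
*fails for some $g$ with $g_{\min}<0<g_{\max}$. Then there is a constant $C_f$ such that, for all large $n$, some prior with $A=2$, $S\le8^n$ and $H\le C_fn^2$ gives*
$$\mathbb E[\mathrm{Reg}(T)]\ge C_f^{-n}\,T\qquad\text{for all }T\le2^{n^2/2-1}.$$

*(b) For each $M>1$ there is $c_M>0$ such that, for all large $H$, some prior with $A=2$ and $S=O(H)$ makes $\mathrm{ReMax}(\infty,M)$ satisfy*
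$$\mathbb E[\mathrm{Reg}(T)]\ge c_MT\qquad\text{for all }T\le e^{c_MH}.$$

*In both parts, the transitions are known and the rewards are deterministic.*

**Corollary 1 (Classification).** *For $2\le m\le\infty$ and real $M>1$, $\mathrm{ReMax}(m,M)$ explores deeply if and only if $m=M=2$. On two-action MDPs, it is the only voting rule on two critics that explores deeply.*

*Proof.* Sufficiency is Theorem 2(a). Each bound in Theorem 3, taken at its largest $T$, contradicts deep exploration.

Rule (4) violates (7) at $g=(1,-1,\dots,-1)$ if $m\ge3$. It violates (7) at $g=(2,-1)$ if $m=2$ and $M\ne2$. The proof of Theorem 3 does not depend on the choice made at $g=0$.

For $m=2$, (7) determines $f$ on vectors whose coordinates have opposite signs. Monotonicity and $f(-g)=1-f(g)$ then determine it everywhere. ∎

Nishimori et al. (2026) also formulate ReMax with *on-policy* critics. Here $Q^i$ is the action-value function of $\pi$ itself in the $i$th sampled MDP, and (2) is solved backward in $h$. This version fails even with two critics and two retries.

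**Proposition 2 (On-policy critics).** *For each $n$, there is a prior with $H=A=2$ and $S=n+2$ on which on-policy ReMax, for every $M>1$, satisfies the following. If $2\le m<\infty$, then $\mathbb E[\mathrm{Reg}(T)]\ge T/16$ for $T\le e^{n/32}/(2m)$. If $m=\infty$, then $\mathbb E[\mathrm{Reg}(T)]=T/8$ for all $T$.*

**Discussion 2 (Scope).** The positive results assume that (2) is solved exactly and that the pair of critics is held fixed during an episode. They show that the agent need not commit to either critic. They do not show an advantage over PSRL. The lower bounds are worst-case statements, so they do not conflict with the empirical benefits reported for other budgets. For finite $m$, the lower bound is quasi-polynomial in $S$, and we do not know whether it can be made exponential. We also leave open whether rule (7), which is not ReMax when $m\ge3$, explores deeply for such $m$.

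### 3.2 Proof Sketch

**Disagreement.** By (3), $V^1-V^2$ is the average of $Q^1-Q^2$ under $\pi$. These differences therefore solve the *linear* Bellman equations of $\pi$ with reward $\delta^1-\delta^2$. This gives (5).

**Gap Term.** By (3) again, the expected gap at a step is at most the expected size of a martingale increment. The martingale ends at $Z$. A convex potential bounds the sum of its $H$ increments, which gives (6).

**Regret.** We apply Theorem 1 inside the empirical MDP. There, each residual involves only one model and that model's own value function, so scalar concentration suffices. The remaining quantities are nonnegative and can be moved to the true MDP at a constant-factor cost, plus lower-order terms.

**Lower Bound.** One river stops the agent unless several sampled critics happen to believe in the same prize. We chain $n$ rivers so that passing all of them requires $n$ independent coincidences, each of probability about $2^{-n}$. The state remembers only one randomly retained claim about the hidden parameter, which keeps the state space small. Each river reduces the optimal value by only a constant factor.

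## A Proof of Proposition 1

The objective is $\sum_i\sum_{b,b'}p_bp_{b'}\max\{q^i_b,q^i_{b'}\}$. Define
$$\bar s_b=\sum_{i=1}^2\mathbb E(q^i_b-q^i_a)_+.$$
The derivative of the objective in $p_b$ is $2\bar s_b$ plus a term independent of $b$. Hence there is $\lambda$ with $\bar s_b\le\lambda$ for all $b$, with equality on the support of $p$. This is the balance condition of Tong et al. (2026, Proposition 1) for a two-point posterior.

Suppose $b$ is supported and $b'$ satisfies $q^i_{b'}\ge q^i_b$ for both $i$, with one inequality strict. Then
$$\bar s_{b'}\ge\bar s_b+p_b\sum_i(q^i_{b'}-q^i_b)>\lambda,$$
a contradiction. Thus $q^1$ and $q^2$ order the support in opposite directions, and a tie in one is a tie in the other.

Let $b^+$ maximize $q^1$ on the support, so that it also minimizes $q^2$ there. Let $b^\star$ maximize $q^1$ over all actions. Then
$$\lambda=\bar s_{b^+}=q^1_{b^+}-\mathbb E\,q^1_a\le q^1_{b^\star}-\mathbb E\,q^1_a\le\bar s_{b^\star}\le\lambda.$$
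The first expression in (3) therefore equals $\lambda$. By symmetry, so does the second. Averaging $\bar s_b$ over $p$ and using the opposite orders gives
$$\lambda=\tfrac12\sum_i\mathbb E|q^i_a-q^i_{a'}|=\tfrac12\,\mathbb E|d_a-d_{a'}|.$$

For the last claim, let $U,U'$ be independent uniform variables. For any measurable map $b(\cdot)$ from $[0,1]$ to actions, the objective at the law of $b(U)$ is at least
$$\mathbb E\big[q^1_{b(U\vee U')}+q^2_{b(U\wedge U')}\big]=2\int_0^1\big(uq^1_{b(u)}+(1-u)q^2_{b(u)}\big)\,du.$$
Equality holds for $p$ when $b(\cdot)$ lists its support in increasing order of $q^1$. The greedy map maximizes the integrand pointwise, so its law is also optimal. ∎

## B Proof of Theorem 1

### B.1 The disagreement martingale

Put $D=Q^1-Q^2$, $W_h=V^1_h-V^2_h$ and $\xi=\delta^1-\delta^2$. The definition of the residuals and the first equality in (3) give
$$D(x)=\xi(x)+PW_{h+1}(x),\qquad W_h(s)=\sum_a\pi(a\mid h,s)D(h,s,a).$$
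Define
$$X_h=\sum_{k<h}\xi(x_k)+W_h(s_h),\qquad Y_h=\sum_{k<h}\xi(x_k)+D(x_h).$$
Then $X_1,Y_1,X_2,\dots,Y_H$ is a martingale under $\pi$, with states and actions revealed alternately. Since $X_1=V^1_1-V^2_1$ and $Y_H=Z$, this proves (5).

### B.2 Bounding the gap term

By (3) and the triangle inequality,
$$\mathbb E\,\Delta^i(x_h)\le\mathbb E|D(x_h)-W_h(s_h)|=\mathbb E|Y_h-X_h|.$$
We bound the sum with an entropy potential, as in work on the maximal variation of martingales (Mertens and Zamir, 1977; Neyman, 2013).

Let $\psi(z)=\int_0^{|z|}\log(1+y/\varepsilon)\,dy$ and $\ell=\log(1+R/\varepsilon)$. Then $\psi\ge0$, $\psi''(z)=1/(|z|+\varepsilon)$, and $\psi(Z)\le\ell|Z|$. Taylor's theorem and the martingale property give
$$\mathbb E\psi(Y_h)-\mathbb E\psi(X_h)\ge\frac12\,\mathbb E\frac{(Y_h-X_h)^2}{|X_h|+|Y_h|+\varepsilon}.$$
Jensen's inequality gives $\mathbb E\psi(X_{h+1})\ge\mathbb E\psi(Y_h)$. Summing over $h$,
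$$\mathbb E\sum_h\frac{(Y_h-X_h)^2}{|X_h|+|Y_h|+\varepsilon}\le2\ell\,\mathbb E|Z|.$$
Also, $\mathbb E|X_h|$ and $\mathbb E|Y_h|$ are at most $\mathbb E|Z|$. By Cauchy–Schwarz,
$$\mathbb E\sum_h|Y_h-X_h|\le\sqrt{2\ell\,\mathbb E|Z|\cdot H(2\mathbb E|Z|+\varepsilon)}\le2\sqrt{H\ell}\,(\mathbb E|Z|+\varepsilon).$$
This proves (6). ∎

### B.3 Necessity of the factor $\sqrt H$

Take the river of Section 2.4 with $\alpha=\beta=1$ and an even integer $K$. Start at $K/2$, freeze the height at $0$ and at $K$, and settle the prize after $K^2$ steps. Use one believer and one skeptic, and let the skeptic be right. Then $H=K^2+1$, $Z$ is the final height, and $\mathbb E|Z|=K/2$.

The height is a simple random walk until the time $\tau$ at which it freezes. Since $\mathbb E\tau=K^2/4$, we have $\mathbb P(\tau\le K^2)\ge3/4$. Hence
$$\mathbb E[\tau\wedge K^2]=\mathbb E(Z-K/2)^2\ge3K^2/16.$$
Each step before $\tau$ has expected gap $1/2$. The left side of (6) is thus at least $\frac3{16}\sqrt{H-1}\,\mathbb E|Z|$.

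## C Proof of Theorem 2

In this appendix, $C$ is a universal constant that may change between displays. The multiplicative recursion and the total-variance estimate adapt techniques of Azar et al. (2017).

### C.1 Setup and concentration

Fix an episode and drop its index. For an MDP $\mathcal M$ with optimal critic $Q$ and value $V$, define
$$\hat\delta(x)=Q(x)-\hat r(x)-\hat PV_{h+1}(x),\qquad \hat v(x)=\hat PV_{h+1}^2(x)-\big(\hat PV_{h+1}(x)\big)^2.$$
Always $|\hat\delta|\le H$. Say that $\mathcal M$, with transition kernel $P$, **fits** the history if for all $x$ and $s'$,
$$|\hat\delta(x)|\le\min\Big\{H\sqrt{w(x)},\ 5\sqrt{(1+\hat v(x))w(x)}+5Hw(x)\Big\},\tag{8}$$
$$|\hat P(s'\mid x)-P(s'\mid x)|\le\sqrt{2P(s'\mid x)w(x)}+w(x).\tag{9}$$

The true MDP fits with probability at least $1-1/T$. To see this, generate the observations at each triple in advance as an i.i.d. sequence. The inequalities are trivial for counts $n\le\iota$. For a fixed count $n>\iota$, we use three bounds:

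- Hoeffding's inequality, for the reward and for the reward plus $V_{h+1}(s')$.
- Bernstein's inequality, for each transition probability.
- The empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4). It gives $|(P-\hat P)V_{h+1}|\le\sqrt{2\hat v\iota/(n-1)}+7H\iota/(3(n-1))$ with probability at least $1-4e^{-\iota}$.

The total failure probability is at most $10Se^{-\iota}$ for each pair $(x,n)$, and there are at most $HSAT$ pairs.

A posterior sample and the history have the same joint law as the true MDP and the history (Osband et al., 2013). So each posterior sample also fits with probability at least $1-1/T$.

For a Markov policy $\pi$, write $\mu[\varphi]=\mathbb E^\pi\sum_h\varphi(x_h)$ in the true MDP. Write $\hat\mu[\varphi]$ for the same quantity in the empirical MDP. Put $u=\mu[w]$.

### C.2 Two estimates valid for every policy

**Lemma 1 (Change of model).** *If the true MDP fits and $0\le\varphi\le B$, then*
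$$\tfrac12\mu[\varphi]-2BH^2Su\le\hat\mu[\varphi]\le2\mu[\varphi]+4BH^2Su.$$

*Proof.* By (9) and AM–GM,
$$|\hat P(s'\mid x)-P(s'\mid x)|\le \frac{P(s'\mid x)}{2H}+2Hw(x).$$
Let $\Phi_h\in[0,BH]$ be the expected sum of $\varphi$ from step $h$ onward in the empirical MDP. Then $\hat P\Phi_{h+1}$ lies between
$$\big(1-\tfrac1{2H}\big)P\Phi_{h+1}-2BH^2Sw\quad\text{and}\quad\big(1+\tfrac1{2H}\big)P\Phi_{h+1}+2BH^2Sw.$$
Unroll the recursion for $\Phi_h$ under $P$, using $(1-\frac1{2H})^H\ge\frac12$ and $(1+\frac1{2H})^H\le2$. ∎

**Lemma 2 (Residual bound).** *If the true MDP and $\mathcal M$ both fit, then the residual of $\mathcal M$ satisfies*
$$E:=\hat\mu[|\hat\delta|]\le C\big(H\sqrt u+H^3Su\big).$$

*Proof.* Let $e(x)=V_h(s)-\hat PV_{h+1}(x)$. Then $e=\Delta+\hat r+\hat\delta\ge-|\hat\delta|$, and $\hat\mu[e]=V_1\le H$. Hence $\hat\mu[e_+]\le H+E$. Shifting the time index in the first term of $\hat v$ gives
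$$\hat\mu[\hat v]\le\hat\mu\big[V_h^2-(\hat PV_{h+1})^2\big]\le2H\hat\mu[e_+]\le2H(H+E).$$

Put $\tau=1/(H^2S)$ and $\tilde w=\min\{w,\tau\}$. Lemma 1 with $B=\tau$ gives $\hat\mu[\tilde w]\le6u$. Since $\mathbf 1\{w>\tau\}\le w/\tau$, Lemma 1 with $B=1$ gives $\hat\mu[\mathbf 1\{w>\tau\}]\le6H^2Su$. By (8),
$$|\hat\delta|\le5\sqrt{(1+\hat v)\tilde w}+5H\tilde w+H\mathbf 1\{w>\tau\}.$$
Cauchy–Schwarz now yields
$$E\le C\sqrt{(H^2+HE)u}+CH^3Su.$$
The claim follows from $C\sqrt{HEu}\le E/2+C^2Hu/2$. ∎

### C.3 Regret in one episode

Let $\pi$ be the policy played. Use superscript $0$ for the true optimal critic. For $j=0,1,2$, let $\hat\delta^j$ be the residual of $Q^j$ in the empirical MDP, and put $E^j=\hat\mu[|\hat\delta^j|]$.

Suppose the true MDP fits. By (1) and Lemma 1,
$$V^\star-V^\pi=\mu[\Delta^0]\le2\hat\mu[\Delta^0]+4H^3Su.$$
Apply (1) in the empirical MDP to $Q^0$ and $Q^1$, and subtract:
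$$\hat\mu[\Delta^0]=V^\star-V^1_1+\hat\mu[\hat\delta^1-\hat\delta^0+\Delta^1].$$
Condition (2) involves only the critics, so Theorem 1 applies in the empirical MDP. Take $\varepsilon=1/T$. Whenever $\log(1+RT)\le C\iota$, we obtain
$$V^\star-V^\pi\le2(V^\star-V^1_1)+C\sqrt{H\iota}\,\big(E^0+E^1+E^2+1/T\big)+4H^3Su.\tag{10}$$

Each triple is visited at most once per episode. Therefore
$$\sum_t\mathbb E\,u_t\le HSA\Big(1+\sum_{n=1}^{T}\frac\iota n\Big)\le CHSA\iota^2,\qquad\sum_t\mathbb E\sqrt{u_t}\le C\iota\sqrt{HSAT}.\tag{11}$$

### C.4 Completion of part (a)

Here we may take $R=2H^2$. With probability at least $1-3/T$, the true MDP and both samples fit. On that event, (10) holds and Lemma 2 bounds each $E^j$. Off that event,
$$V^\star-V^\pi-2(V^\star-V^1_1)\le3H.$$
Since $\mathbb E[V^\star-V^1_1]=0$, summing over episodes gives
$$\mathbb E[\mathrm{Reg}(T)]\le9H+C\sqrt{H\iota}\Big(1+H\sum_t\mathbb E\sqrt{u_t}+H^3S\sum_t\mathbb E\,u_t\Big).$$
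Substituting (11) proves (a). ∎

### C.5 Completion of part (b)

Now $\hat\delta^i=\zeta^i$ for $i=1,2$. Let $\mathcal E_i$ be the event that $|\zeta^i(x)|\le2\sqrt{\iota H^3Sw(x)}$ for all $x$. Its complement has probability at most $2HSAe^{-2\iota}\le1/(50T)$.

Condition on a history that the true MDP fits. On $\mathcal E_1\cap\mathcal E_2$, inequality (10) holds with $R=4H\sqrt{\iota H^3S}$. On the same event, (8), Lemma 1 and Cauchy–Schwarz give
$$E^j\le2\sqrt{\iota H^3S}\;\hat\mu[\sqrt w]\le C\sqrt{\iota H^3S}\,\big(\sqrt{Hu}+H^2Su\big),\qquad j=0,1,2.\tag{12}$$

To bound $V^\star-V^1_1$, we use the optimism argument of Russo (2019). The second critic serves as the independent copy in that argument. Let $\pi^\star$ be a deterministic optimal policy for the true MDP. Let $\nu(x)$ be its visit probabilities in the empirical MDP, and let $\hat V$ be its return there. At most $HS$ of the $\nu(x)$ are nonzero. By (1) and (8),
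$$V^\star-\hat V=\sum_x\nu(x)\hat\delta^0(x)\le\Big(H^3S\sum_x\nu(x)^2w(x)\Big)^{1/2}=:\sigma.$$
Also by (1), $V^2_1-\hat V\ge\sum_x\nu(x)\zeta^2(x)$, and the right side has law $\mathcal N(0,\sigma^2)$. Hence
$$\mathbb P\big(\{V^2_1\ge V^\star\}\cap\mathcal E_2\big)\ge0.158-0.02\ge\tfrac18.$$
Independence of the two critics, followed by (5), gives
$$\mathbb E\big[(V^\star-V^1_1)_+\mathbf 1_{\mathcal E_1}\big]\le8\,\mathbb E\big[|V^2_1-V^1_1|\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\big]\le8\,\mathbb E\big[(E^1+E^2)\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\big].$$

The excluded events contribute at most $2H$ to the total expected regret. Combining (10) and (12),
$$\mathbb E[\mathrm{Reg}(T)]\le2H+CH^2\sqrt S\,\iota\Big(1+\sqrt H\sum_t\mathbb E\sqrt{u_t}+H^2S\sum_t\mathbb E\,u_t\Big).$$
Substituting (11) proves (b). ∎

## D Proof of Theorem 3

### D.1 Step sizes with negative drift

We first show that there are positive integers $\alpha,\beta$ with
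$$q:=f(\alpha,-\beta,\dots,-\beta)<\frac\alpha{\alpha+\beta}.\tag{13}$$
Suppose not. By scaling, monotonicity and rational approximation, $f(a,-b,\dots,-b)\ge a/(a+b)$ for all real $a,b>0$. Take any $g$ with $g_{\max}=a>0$ and $g_{\min}=-b<0$. Monotonicity and permutation invariance give $f(g)\ge a/(a+b)$ and $f(-g)\ge b/(a+b)$. Since $f(g)+f(-g)=1$, equation (7) holds for every such $g$. This contradicts the hypothesis.

Put $\gamma=(1-q)\alpha-q\beta>0$. For positive integers $n$, $b$ and $L\ge2/\gamma$, define
$$y_0=\lfloor\gamma L/2\rfloor,\qquad K=y_0+\beta L,\qquad\eta=\frac{y_0}{2K},\qquad v_k=\eta^{\,n+1-k},\qquad c_k=\frac{v_{k+1}}{2K}.$$
Then $v_k=y_0c_k$ and $v_{n+1}=1$. Moreover, $\eta\ge\gamma/(4\gamma+8\beta)$, a bound that does not depend on $L$.

### D.2 The prior

The hidden parameter is a word $\omega=(\omega_1,\dots,\omega_n)$ whose letters are independent and uniform on $\{0,1\}^b$. The state carries one *claim*. A claim is either blank, which counts as true, or a pair $(j,z)$ asserting that $\omega_j=z$.

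The agent enters stage 1 with the blank claim. Each stage $k\le n$ has four parts.

1. **Letter.** The agent spells a letter $z$ using $b$ binary actions, with no reward.
2. **River.** The height starts at $y_0$, and the agent takes $L$ steps. *Up* costs $\beta c_k$ and adds $\beta$. *Down* is free and subtracts $\alpha$. If $y\le0$, the agent moves to a sink.
3. **Lottery.** The agent continues with probability $y/K$ and otherwise moves to the sink.
4. **Gate.** The agent either moves to the sink or pays $v_{k+1}/2$ to enter stage $k+1$. If it pays, its claim is replaced by $(k,z)$ with probability $1/2$.

Stage $n+1$ is a single step that pays $1$ if the claim is true and $0$ otherwise. The sink pays nothing. Where no choice is described, the two actions have the same effect.

The horizon is $H=n(b+L+2)+1$. The step index determines the stage and the part. A state need only store the claim, the letter or its prefix, and the height, so
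$$S\le(n2^b+1)\,2^{b+1}(K+1)+1.$$
Only the final reward depends on $\omega$.

All rewards lie in $[-1,1]$. Applying $r\mapsto(1+r)/2$ at every step, including in the sink, moves them to $[0,1]$. This leaves the policies unchanged and halves the regret. We compute with the original rewards.

### D.3 Optimal values

Fix $\omega$. Within stage $k$, let $\chi=1$ if the carried claim is true and $z=\omega_k$, and let $\chi=0$ otherwise.

**Lemma 3.** *On entry to stage $k$, the optimal value is $v_k$ if the claim is true and $0$ otherwise. In the river at height $y>0$, the advantage of up over down is $c_k\min\{y,\alpha\}$ if $\chi=1$, and $-c_k\beta$ if $\chi=0$.*

*Proof.* The first statement holds for $k=n+1$. Assume it for $k+1$. Paying at the gate of stage $k$ is then worth
$$\frac{v_{k+1}}2\big(\mathbf 1\{\text{claim true}\}+\mathbf 1\{z=\omega_k\}-1\big).$$
So the gate has value $\chi v_{k+1}/2=\chi Kc_k$, and the lottery has value $\chi yc_k$.

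Proceed backward through the river. Up is worth $c_k(\chi(y+\beta)-\beta)$, and down is worth $c_k\chi(y-\alpha)_+$. Their maximum is again $\chi yc_k$, and their difference is the stated advantage.

Finally, spelling $\omega_k$ gives value $y_0c_k=v_k$ when the claim is true. When the claim is false, every letter has value $0$. ∎

### D.4 The probability of passing a stage

Condition on the sampled words $\omega^1,\dots,\omega^m$. Call stage $k$ *split* if their $k$th letters are pairwise distinct.

In a split stage, at most one critic has $\chi=1$, whatever the claim and the chosen letter. By Lemma 3, a permutation of the advantage vector is then coordinatewise at most $c_k(\alpha,-\beta,\dots,-\beta)$. So each river step goes up with conditional probability at most $q$.

Couple the steps with i.i.d. variables equal to $\beta$ with probability $q$ and to $-\alpha$ otherwise. These have mean $-\gamma$. Surviving the river requires their sum to exceed $-y_0\ge-\gamma L/2$. By Hoeffding's inequality, the conditional probability of passing a split stage is at most
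$$\theta=\exp\!\Big(-\frac{\gamma^2L}{2(\alpha+\beta)^2}\Big).\tag{14}$$

### D.5 Completion of part (a)

Take $b=n$ and $L=\lceil2n(\alpha+\beta)^2/\gamma^2\rceil$. Then $\theta\le2^{-n}$ and $H=O(n^2)$, and $S\le8^n$ for large $n$.

Until stage $n+1$ is first reached, the posterior equals the prior. In such an episode, the stages fail to be split independently, each with probability at most $\binom m22^{-n}$. For large $n$, the episode therefore reaches stage $n+1$ with probability at most
$$p:=\Big(2^{-n}+\tbinom m22^{-n}\Big)^n\le2^{-n^2/2}.$$

All rewards before stage $n+1$ are nonpositive. The expected return of the episode is thus at most $p$, which is at most $\eta^n/2$ for large $n$. By Lemma 3, $V^\star=\eta^n$.

If $T\le1/(2p)$, each of the first $T$ episodes starts from the prior with probability at least $1/2$. Regret is nonnegative in all other cases. After rescaling the rewards,
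$$\mathbb E[\mathrm{Reg}(T)]\ge\eta^nT/8.$$
This proves (a). ∎

### D.6 Completion of part (b)

Use the same construction with $n=1$, $b=2$ and $\alpha=\beta=1$. Take $q=1/(1+3^\kappa)<1/2$, so that $\gamma=1-2q$. Then $H=L+5$ and $S=O(H)$.

While the posterior equals the prior, it is uniform on four words. Hence $\mathrm{ReMax}(\infty,M)$ acts as rule (4) on four critics with distinct letters, and (13) holds with this $q$. By (14), an episode reaches the final stage with probability at most $p=e^{-\gamma^2L/8}$.

For large $L$, we have $p\le\eta/2$. The argument of Section D.5 then gives $\mathbb E[\mathrm{Reg}(T)]\ge\eta T/8$ for all $T\le1/(2p)$. ∎

## E Proof of Proposition 2

Let $\omega$ be uniform on $\{0,1\}^n$. At the first step, the action *safe* pays $7/8$ and leads to a sink. The action *go* pays nothing and leads to a uniformly random state $j\in\{1,\dots,n\}$. There, action $a\in\{0,1\}$ pays $\mathbf 1\{a=\omega_j\}$. Thus $V^\star=1$, and playing safe reveals nothing.

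Suppose the posterior equals the prior and $m<\infty$. Put $Y^i_j=\pi(\omega^i_j\mid2,j)$. The $i$th on-policy critic values *go* at $n^{-1}\sum_jY^i_j$.

By (4), the variables $Y^i_j$ are independent over $j$ and exchangeable in $i$. With probability $1/2$ we have $\omega^1_j\ne\omega^2_j$, and then $Y^1_j+Y^2_j=1$. Hence $\mathbb E\,Y^i_j\le3/4$.

By Hoeffding's inequality and a union bound, all critics value *go* below $7/8$ with probability at least $1-me^{-n/32}$. ReMax then plays safe with probability one. If $T\le e^{n/32}/(2m)$, this happens in all $T$ episodes with probability at least $1/2$. Therefore $\mathbb E[\mathrm{Reg}(T)]\ge T/16$.

If $m=\infty$, rule (4) is uniform at every state $j$. Every critic then values *go* at $1/2$, so the agent plays safe forever and has regret $T/8$. ∎
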